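\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pone}{\mathsf{P}_1}
\newcommand{\Ptwo}{\mathsf{P}_2}

\title{A Short Proof of Separation for Scalar LQR with\\ Intermittent Feedback and Symmetric Unimodal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon linear-quadratic regulation of a scalar plant whose state can be sent to the controller a limited number of times, with a fixed delay. Etcibasi, Koksal and Ekici state that symmetric scheduling policies are optimal for all i.i.d.\ symmetric disturbances of finite variance. A four-step example shows that this statement is false. We give a short, self-contained proof of it under the additional assumption that the disturbance is unimodal, which covers Gaussian, Laplace and uniform noise. The proof splits the scalar value function into one piece per future stage and translates each piece separately. It needs no belief states, majorization, rearrangement inequalities or convergence arguments. If the centered initial state is also symmetric and unimodal, a threshold scheduler and a linear controller are jointly optimal.
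\end{abstract}

\section{Introduction}

In a networked control system, the sensor often cannot report at every time step, and a scheduler must decide which measurements are sent~\cite{survey}. The scheduler and the controller are then coupled. Control inputs affect what is transmitted, which is a form of the dual effect~\cite{dual}, and the controller can draw conclusions even from silence. The design becomes simple under \emph{symmetric} scheduling policies, for which silence does not move the controller's estimate. The question is whether this restriction loses anything.

In~\cite[Theorem~3]{EKE}, it was stated that nothing is lost in the scalar linear quadratic regulator (LQR) problem with a transmission budget and a fixed delay, for any i.i.d.\ symmetric disturbance of finite variance. That theorem cannot be proved at its stated strength, because it is false (Proposition~\ref{prop:counter}). We prove it with one added hypothesis, namely that the disturbance is unimodal.

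Under this hypothesis, the corresponding result for remote estimation is known, and we are aware of two routes to it. The first uses majorization and rearrangement inequalities. It was developed for random walks in~\cite{HMY} and for first-order linear systems with a price per transmission in~\cite{LM}. Energy constraints, including a fixed number of transmissions, were treated in~\cite{NBTV}. There, a dynamic program on the estimator's beliefs was formed, and its value was shown to be monotone in a majorization order. Packet drops and general symmetric unimodal noise were covered in~\cite{CM}. For control, certainty equivalence was studied in~\cite{MH13}, and a rearrangement argument for Gauss--Markov plants was presented in~\cite{SBHJ}.

The second route was taken in~\cite{MH12} and is the closest to ours. The estimates used during silence were treated as free variables, and the scheduler and the estimator were optimized in turn. This iteration was shown to converge to the symmetric solution by means of reflection inequalities and a Lyapunov function. The same report showed numerically that asymmetric schedulers do better under symmetric bimodal noise. Our counterexample is an exact version of that observation in the model of~\cite{EKE}.

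Our proof replaces both routes by the following observation. Let $g_1,\dots,g_m$ be even and nondecreasing on $[0,\infty)$, and let $K=\sum_i g_i(\theta)$ with $\theta\ge0$. Then, for any centers $c_i$,
\begin{equation}\label{eq:idea}
 \min\Big\{K,\ \sum_i g_i(x-c_i)\Big\}\ \ge\ \sum_i g_i\big(\min\{|x-c_i|,\theta\}\big),
\end{equation}
as one sees term by term. The left side has the form of a choice between transmitting and staying silent against a biased estimator. The right side is the value of the unbiased problem, cut into pieces that are translated separately. After averaging over symmetric unimodal noise, each piece is smallest when it is not translated.

The contributions are as follows.
\begin{itemize}
\item We disprove \cite[Theorem~3]{EKE} as stated, even for disturbances with a smooth positive density.
\item For symmetric unimodal disturbances, we prove that symmetric policies lose nothing, for any delay, any budget and any initial state of finite variance. The argument is one backward induction (Lemma~\ref{lem:main}). Its only analytic input is a classical fact (Lemma~\ref{lem:bowl}) that is already used to obtain thresholds when symmetry is assumed.
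\item From the same induction we obtain a jointly optimal scheduler and controller when the centered initial state is also symmetric unimodal. For a strictly unimodal disturbance and a nonzero plant gain, we show that \emph{every} scheduler minimizing the estimation error is symmetric.
\end{itemize}

Section~\ref{sec:model} reduces the problem to a weighted estimation cost. Section~\ref{sec:sym} defines symmetric policies and gives the counterexample. Section~\ref{sec:opt} contains the main proof, and Section~\ref{sec:policy} gives the optimal policy.

\section{System Model}\label{sec:model}

We use the model of~\cite{EKE}. The plant is
\begin{equation}\label{eq:plant}
 X_{k+1}=aX_k+bU_k+W_k .
\end{equation}
The $W_k$ are i.i.d.\ copies of a symmetric random variable $W$ with variance $\sigma^2<\infty$. The initial state has finite variance and is independent of the $W_k$.

At time $k$ the scheduler chooses $D_k\in\{0,1\}$. We require only that $D_k$ be measurable with respect to $\F_k=\sigma(\omega,X_0,W_0,\dots,W_{k-1})$, where $\omega$ is an independent random seed. This includes all history-dependent and randomized policies. The message is $M_k=X_k$ if $D_k=1$ (an \emph{update}) and $M_k=\varnothing$ otherwise.\footnote{In~\cite{EKE} the message is written $D_kX_k$, but the controller conditions on $D_k$, so silence is distinguished from a zero reading there too.} Let $H_k=(M_0,\dots,M_k)$, with $H_k$ empty for $k<0$.

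Messages arrive after a fixed delay $\tau\ge1$, so $U_k$ is a square-integrable Borel function of $H_{k-\tau}$. Past inputs are also functions of $H_{k-\tau}$, which is therefore all of the controller's information. Its estimate is $\hat X_k=\E[X_k\mid H_{k-\tau}]$.

The rate constraint $\frac1N\sum_{k<N}D_k\le r_s$ must hold almost surely. Equivalently, the remaining budget
\[
 Q_0=\lfloor Nr_s\rfloor,\qquad Q_{k+1}=Q_k-D_k
\]
must stay nonnegative. For $q,r>0$, the LQR problem is
\[
 \Pone:\quad \text{minimize}\quad \frac1N\,\E\Big[\sum_{k=0}^{N-1}(qX_k^2+rU_k^2)+qX_N^2\Big]
\]
over all such schedulers and controllers. Define the Riccati sequence and the gains by
\[
 R_N=q,\qquad L_k=\frac{abR_{k+1}}{r+b^2R_{k+1}},\qquad R_k=q+a^2R_{k+1}-L_k^2(r+b^2R_{k+1}).
\]
Theorem~3 of~\cite{EKE} concerns the scheduling problem
\[
 \Ptwo:\quad \text{minimize}\quad \frac1N\,\E\sum_{k=0}^{N-1}(X_k-\hat X_k)^2\qquad\text{with } U_k=-L_k\hat X_k ,
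\]
under the same constraint. Our results on $\Ptwo$ hold for any fixed gains, including the steady-state gain used in~\cite{EKE}.

If $N\le\tau$ or $a=0$, the scheduler has no effect on the best achievable cost in either problem. The same holds in $\Pone$ if $b=0$. We therefore assume throughout that
\[
 n\triangleq N-\tau\ge1,\qquad a\ne0,\qquad\text{and, in $\Pone$,}\quad b\neq0 .
\]
We can then write $U_k=-L_k\tilde X_k$, where $\tilde X_k$ is an arbitrary function of $H_{k-\tau}$ in $\Pone$ and $\tilde X_k=\hat X_k$ in $\Ptwo$. Define Borel functions $\eta_k=\eta_k(H_k)$ by
\begin{equation}\label{eq:eta}
 \tilde X_{k+\tau}=a^\tau\eta_k+\sum_{l=0}^{\tau-1}a^{\tau-1-l}\,b\,U_{k+l},\qquad 0\le k<n .
\end{equation}
Conversely, the constants $U_0,\dots,U_{\tau-1}$ and the functions $\eta_k$ determine the controller. We regard $\eta_k$ as an estimate of $X_k$.

\begin{theorem}\label{thm:reduce}
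In both problems, $N$ times the objective equals $C+J$, where
\begin{equation}\label{eq:J}
 J=\E\sum_{k=0}^{n-1}\ell_k,\qquad \ell_k=\lambda_k(X_k-\eta_k)^2 .
\end{equation}
The weights are $\lambda_k=a^{2\tau}L_{k+\tau}^2(r+b^2R_{k+\tau+1})>0$ in $\Pone$ and $\lambda_k=a^{2\tau}>0$ in $\Ptwo$. The term $C$ depends on the policies only through $U_0,\dots,U_{\tau-1}$, and it is smallest when $\tilde X_k=\hat X_k$ for $k<\tau$. Moreover, $\tilde X_{k+\tau}=\hat X_{k+\tau}$ if and only if $\eta_k=\E[X_k\mid H_k]$.
\end{theorem}

\begin{proof}
This is the standard completion of squares; see Appendix~\ref{app:reduce}.
\end{proof}

\section{Symmetric Policies}\label{sec:sym}

\subsection{The Accumulated Disturbance}

Let $\bar X_k$ be the prediction of $X_k$ from $H_{k-1}$ that draws no conclusion from silence:
\[
 \bar X_0=\E X_0,\qquad \bar X_{k+1}=a\big(D_kX_k+(1-D_k)\bar X_k\big)+bU_k .
\]
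Its error $S_k=X_k-\bar X_k$ satisfies
\begin{equation}\label{eq:S}
 S_0=X_0-\E X_0,\qquad S_{k+1}=a(1-D_k)S_k+W_k .
\end{equation}
For $0\le t<k$, let $A_{t,k}=\{D_t=1,\ D_{t+1}=\dots=D_k=0\}$. On this event, $S_k=\sum_{l=t}^{k-1}a^{k-1-l}W_l$ is the disturbance accumulated since the last update.

\begin{definition}\label{def:sym}
A scheduling policy is \emph{symmetric} (under the controller in use) if $\E[S_k\mid H_k]=0$ almost surely on $A_{t,k}$, for all $0\le t<k<n$.
\end{definition}

This is the condition of~\cite[Definition~2]{EKE}, imposed within the horizon and with $t$ the latest update received by the controller. Indeed, at time $k+\tau$ the controller knows $H_k$. On $A_{t,k}$, the disturbance accumulated from $t$ to $k+\tau$ is $a^\tau S_k$ plus a zero-mean term independent of $H_k$.

\begin{proposition}\label{prop:even}
Suppose that, after the first update, each $D_k$ is a function of $(|S_k|,Q_k)$. Then the policy is symmetric. If $D_k$ has this form from time $0$ and $S_0$ has a symmetric law, then also $\E[S_k\mid H_k]=0$ on $\{D_0=\dots=D_k=0\}$.
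\end{proposition}

\begin{proof}
Reverse the signs of $W_t,\dots,W_{k-1}$. This preserves the probability law and leaves $H_t$ unchanged. By~\eqref{eq:S}, it maps $A_{t,k}$ onto itself, and on this event it fixes $H_k$ and negates $S_k$. This proves the first claim. For the second, reverse the signs of $S_0,W_0,\dots,W_{k-1}$.
\end{proof}

\subsection{Symmetry of the Noise Is Not Enough}

\begin{proposition}\label{prop:counter}
Let $a=b=q=r=\tau=1$, $N=4$ and $r_s=1/2$. Let $X_0$ be uniform on $[-2,2]$, and let $W=\pm1$ with equal probabilities. Then no symmetric policy is optimal for $\Pone$ or $\Ptwo$. This remains true if an independent centered Gaussian of sufficiently small variance is added to $W$.
\end{proposition}

\begin{proof}
Here $n=3$ and $Q_0=2$. Let $e_k=\E(X_k-\E[X_k\mid H_k])^2$. Consider the policy
\[
 D_0=1,\qquad D_1=\mathbf 1\{W_0>0\},\qquad D_2=1-D_1,\qquad D_3=0 .
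\]
Silence at time $1$ reveals that $W_0=-1$. Hence $(e_0,e_1,e_2)=(0,0,\frac12)$.

Now take a symmetric policy, and let $p=\Pr(D_0=0)$. On $\{D_0=0\}$ the estimate of $X_0$ is a constant. Since the density of $X_0$ is at most $\frac14$,
\[
 e_0\ge\frac14\int_{-2p}^{2p}x^2\,dx=\frac43p^3 .
\]
On $\{D_0=1,D_1=0\}$, symmetry makes the error at time $1$ equal to $W_0$. On $\{D_0=D_1=1\}$ the budget is spent, so the error at time $2$ is $W_1$, which is independent of this event. Put $\kappa=\E\min\{W^2,\sigma^2\}$. As $D_0$ is independent of $W_0$,
\begin{equation}\label{eq:counter}
 e_0+e_1+e_2\ \ge\ \tfrac43p^3+(1-p)\kappa .
\end{equation}
Here $\kappa=1$, so the right side is at least $\frac23$, its value at $p=\frac12$.

In $\Ptwo$, symmetric policies therefore have $J\ge\frac23$, while the policy above has $J=\frac12$. In $\Pone$ the weights are $(\lambda_0,\lambda_1,\lambda_2)=(\frac{64}{65},\frac9{10},\frac12)$. Symmetric policies have $J\ge\sum_k\lambda_ke_k\ge\frac13$. The policy above, with $U_k=-L_k\hat X_k$, has $J=\frac14$ and minimal $C$.

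With an added Gaussian term, \eqref{eq:counter} still holds. As its variance tends to $0$, we have $\kappa\to1$, and the errors of the policy above tend to $(0,0,\frac12)$. Both gaps persist.
\end{proof}

\begin{remark}
The proof of \cite[Theorem~3]{EKE} expands $\E(S-c)^2$, where $S$ is the accumulated disturbance and $c$ is its mean given silence. It drops the cross term on the ground that $S$ has mean zero, and concludes that a bias adds $c^2$ to the cost. However, this cost is paid only on the event of silence, and $\E[(S-c)^2\mid\text{silence}]=\E[S^2\mid\text{silence}]-c^2$.
\end{remark}

\section{Optimality of Symmetric Policies}\label{sec:opt}

\begin{definition}
A random variable is \emph{symmetric unimodal} if its law is a mixture of a point mass at $0$ and an even density that is nonincreasing on $(0,\infty)$. Either part may be absent. It is \emph{strictly unimodal} if it has an even density that is strictly decreasing on $(0,\infty)$.
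\end{definition}

From now on, $W$ is symmetric unimodal. Let $\G$ be the set of continuous even functions $g\colon\mathbb R\to[0,\infty)$ that are nondecreasing on $[0,\infty)$ and grow at most quadratically. The next lemma is classical (see~\cite{Birnbaum,Anderson}). It is the only place where unimodality is used.

\begin{lemma}\label{lem:bowl}
Let $g\in\G$, and let $Z$ be symmetric unimodal with finite variance. Then $x\mapsto\E g(x+Z)$ belongs to $\G$. In particular,
\begin{equation}\label{eq:center}
 \E g(x+Z)\ge\E g(Z)\qquad\text{for all }x\in\mathbb R .
\end{equation}
If $Z$ is strictly unimodal and $g$ is not constant, then $\E g(x+Z)$ is strictly increasing in $|x|$.
\end{lemma}

\begin{proof}
Evenness and the growth bound are clear, and continuity follows from dominated convergence. A point mass at $0$ contributes a multiple of $g$, so we may assume that $Z$ has a density $f$. Let $0\le x<y$ and $m=(x+y)/2$. Reflecting about $m$ gives
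\[
 \E g(y+Z)-\E g(x+Z)=\int_m^\infty\big[g(z)-g(z-2m)\big]\big[f(z-y)-f(z-x)\big]\,dz .
\]
For $z>m$ we have $|z|>|z-2m|$ and $|z-y|<|z-x|$, so both factors are nonnegative. In the strict case the second factor is positive. The first is continuous and not identically zero, since otherwise $g$ would be periodic and monotone on $[0,\infty)$, hence constant.
\end{proof}

We next write down the dynamic program for an estimator that draws no conclusion from silence; compare~\cite[Lemma~5]{NBTV}. For budgets $j\ge0$, set $V_{n,j}=0$, and for $k<n$ define
\begin{align}
 G_{k,j}(x)&=\lambda_kx^2+\E V_{k+1,j}(ax+W) &&\text{(stay silent)},\notag\\
 K_{k,j}&=\E V_{k+1,j-1}(W)\ \text{ for } j\ge1,\qquad K_{k,0}=\infty &&\text{(transmit)},\label{eq:DP}\\
 V_{k,j}(x)&=\min\{G_{k,j}(x),K_{k,j}\}.\notag
\end{align}

\begin{lemma}\label{lem:threshold}
For $k<n$ and $j\ge1$ there is a unique $\theta_{k,j}\in[0,\infty)$ with $G_{k,j}(\theta_{k,j})=K_{k,j}$. With $\theta_{k,0}=\infty$, we have $V_{k,j}(x)=G_{k,j}(\min\{|x|,\theta_{k,j}\})$ for all $j\ge0$.
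\end{lemma}

\begin{proof}
By backward induction and Lemma~\ref{lem:bowl}, the functions $G_{k,j}$ and $V_{k,j}$ lie in $\G$ and are nonincreasing in $j$. Hence $G_{k,j}(0)=\E V_{k+1,j}(W)\le K_{k,j}$. Since $\lambda_k>0$, the continuous function $G_{k,j}$ increases strictly to infinity on $[0,\infty)$.
\end{proof}

The \emph{threshold rule} is the scheduler and estimator
\begin{equation}\label{eq:rule}
 D_k=\mathbf 1\{|S_k|>\theta_{k,Q_k}\},\qquad \eta_k=D_kX_k+(1-D_k)\bar X_k\qquad(k<n),
\end{equation}
with $D_k=0$ for $k\ge n$. It respects the budget because $\theta_{k,0}=\infty$. Its stage cost is $\ell_k=\lambda_k(1-D_k)S_k^2$. If it is used from time $k$ on, then \eqref{eq:S}, \eqref{eq:DP} and backward induction give
\begin{equation}\label{eq:achieve}
 \E\Big[\sum_{i=k}^{n-1}\ell_i\,\Big|\,\F_k\Big]=V_{k,Q_k}(S_k).
\end{equation}

It remains to bound the cost of an arbitrary pair of policies from below. We do this by sharing the cost of a transmission among the future stages, in the spirit of Lagrangian decomposition~\cite{GK}.

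\paragraph{Splitting the value function.}
For $k\le i<n$, define by backward recursion in $k$
\begin{equation}\label{eq:pieces}
 g^i_{k,j}(x)=\begin{cases}\lambda_kx^2,& i=k,\\ \E v^i_{k+1,j}(ax+W),& i>k,\end{cases}
 \qquad v^i_{k,j}(x)=g^i_{k,j}\big(\min\{|x|,\theta_{k,j}\}\big).
\end{equation}
These functions lie in $\G$ by Lemma~\ref{lem:bowl}. They are all cut at the same threshold $\theta_{k,j}$, so Lemma~\ref{lem:threshold} and backward induction give
\begin{equation}\label{eq:sums}
 \sum_{i=k}^{n-1}g^i_{k,j}=G_{k,j},\qquad \sum_{i=k}^{n-1}v^i_{k,j}=V_{k,j},\qquad
 \sum_{i=k}^{n-1}\max_x v^i_{k,j}(x)=K_{k,j}\quad(j\ge1).
\end{equation}

\paragraph{Translating the pieces.}
Fix any scheduler and controller. For $k\le i<n$, define $c^i_k=c^i_k(H_{k-1})$ by backward recursion in $k$:
\begin{equation}\label{eq:centers}
 c^k_k=\eta_k(H_{k-1},\varnothing),\qquad a\,c^i_k+bU_k=c^i_{k+1}(H_{k-1},\varnothing)\quad(i>k).
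\end{equation}
These are Borel functions of $H_{k-1}$, because $U_k$ is one and $a\ne0$. In words, $c^i_k$ is the state at time $k$ that would be estimated without error at time $i$ if there were no further noise and no further updates. Put $\Phi_n=0$ and
\[
 \Phi_k=\sum_{i=k}^{n-1}v^i_{k,Q_k}\big(X_k-c^i_k\big).
\]
The next lemma is the dynamic form of~\eqref{eq:idea}.

\begin{lemma}\label{lem:main}
Let $W$ be symmetric unimodal. For every scheduler, every controller and every $k<n$,
\begin{equation}\label{eq:step}
 \ell_k+\E[\Phi_{k+1}\mid\F_k]\ \ge\ \Phi_k .
\end{equation}
Moreover, $\E[\sum_{i=k}^{n-1}\ell_i\mid\F_k]$ is at least $\Phi_k$, and it is at least $K_{k,Q_k}$ on $\{D_k=1\}$.
\end{lemma}

\begin{proof}
Write $j=Q_k$, and recall that $W_k$ is independent of $\F_k$.

On $\{D_k=0\}$, \eqref{eq:centers} gives $X_{k+1}-c^i_{k+1}=a(X_k-c^i_k)+W_k$ for $i>k$, and $\ell_k=g^k_{k,j}(X_k-c^k_k)$. Since $g^i_{k,j}\ge v^i_{k,j}$,
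\begin{equation}\label{eq:silent}
 \ell_k+\E[\Phi_{k+1}\mid\F_k]=\sum_{i=k}^{n-1}g^i_{k,j}(X_k-c^i_k)\ \ge\ \Phi_k .
\end{equation}

On $\{D_k=1\}$, we have $j\ge1$ and $X_{k+1}-c^i_{k+1}=(\bar X_{k+1}-c^i_{k+1})+W_k$, where the term in parentheses is $\F_k$-measurable. By \eqref{eq:center} and then \eqref{eq:sums},
\begin{equation}\label{eq:send}
 \E[\Phi_{k+1}\mid\F_k]\ \ge\ \sum_{i=k+1}^{n-1}\E v^i_{k+1,j-1}(W)=K_{k,j}\ \ge\ \Phi_k .
\end{equation}

This proves~\eqref{eq:step}. All terms are nonnegative, so iterating it gives $\E[\sum_{i\ge k}\ell_i\mid\F_k]\ge\Phi_k$. The same bound at time $k+1$, combined with~\eqref{eq:send}, gives the last claim.
\end{proof}

We can now state the corrected form of~\cite[Theorem~3]{EKE}.

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model}, with any delay $\tau\ge1$, any budget and any initial state of finite variance. Suppose that $W$ is symmetric unimodal.
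\begin{enumerate}
\item[(i)] In both $\Pone$ and $\Ptwo$, every admissible pair of policies can be replaced by one whose scheduler is symmetric and whose cost is no larger.
\item[(ii)] If $W$ is strictly unimodal, then every optimal scheduling policy for $\Ptwo$ is symmetric.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T$ be the time of the first update, with $T=n$ if there is none before $n$. Keep $U_0,\dots,U_{\tau-1}$. For $k<n$, keep $D_k$ when $k\le T$ and keep $\eta_k$ when $k<T$. Take all other decisions and estimates from the threshold rule. The new scheduler respects the budget and is symmetric by Proposition~\ref{prop:even}.

The term $C$, the time $T$, the states up to time $T$ and the costs $\ell_k$ for $k<T$ are unchanged. On $\{T=t\}$ with $t<n$, the new pair has $\ell_t=0$ and $S_{t+1}=W_t$. By~\eqref{eq:achieve}, its cost from time $t$ on, given $\F_t$, is
\[
 \E V_{t+1,Q_0-1}(W)=K_{t,Q_0}.
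\]
By Lemma~\ref{lem:main}, the original pair pays at least this much.

For $\Ptwo$ we must also check that the new estimates satisfy $\eta_k=\E[X_k\mid H_k]$. On $\{T>k\}$ this holds because nothing has changed. On $\{T\le k\}$ it follows from \eqref{eq:rule} and symmetry. This proves (i).

Part (ii) is the equality case of Lemma~\ref{lem:main}; see Appendix~\ref{app:strict}.
\end{proof}

\section{Optimal Scheduling Policy}\label{sec:policy}

Theorem~\ref{thm:main} leaves the policy before the first update unspecified, since it depends on the law of $X_0$. For a known or Gaussian initial state, among others, the threshold rule is optimal from the start.

\begin{theorem}\label{thm:policy}
In the model of Section~\ref{sec:model}, suppose that $W$ and $X_0-\E X_0$ are symmetric unimodal. For each of $\Pone$ and $\Ptwo$, compute the thresholds with the corresponding weights $\lambda_k$. Then the scheduler in~\eqref{eq:rule} is symmetric, and it is optimal together with the controller $U_k=-L_k\hat X_k$. The estimates are $\hat X_k=\E X_k$ for $k<\tau$ and
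\begin{equation}\label{eq:controller}
 \hat X_{k+\tau}=a^\tau\big(D_kX_k+(1-D_k)\bar X_k\big)+\sum_{l=0}^{\tau-1}a^{\tau-1-l}\,b\,U_{k+l},\qquad 0\le k<n .
\end{equation}
\end{theorem}

\begin{proof}
The centers $c^i_0$ are constants. For any pair of policies, Lemma~\ref{lem:main}, inequality~\eqref{eq:center} with $Z=S_0$, and \eqref{eq:sums} give
\[
 J\ \ge\ \E\Phi_0=\sum_{i=0}^{n-1}\E v^i_{0,Q_0}\big(S_0+\E X_0-c^i_0\big)\ \ge\ \E V_{0,Q_0}(S_0).
\]
The threshold rule attains this bound by~\eqref{eq:achieve}. By Proposition~\ref{prop:even}, it is symmetric and has $\eta_k=\E[X_k\mid H_k]$ for all $k<n$. Theorem~\ref{thm:reduce} now gives~\eqref{eq:controller} and shows that $C$ is also minimal.
\end{proof}

This is the separation principle. The controller does not depend on the thresholds, and by~\eqref{eq:S} the scheduling decisions do not depend on the inputs applied.

\begin{remark}
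Strictness cannot simply be dropped from Theorem~\ref{thm:main}(ii). Consider $\Ptwo$ with the data of Proposition~\ref{prop:counter}, but with $W$ uniform on $[-1,1]$. Then $V_{1,1}(x)=\min\{x^2,\frac13\}$ and $\theta_{0,2}\le1/\sqrt3$. The threshold rule therefore updates at time $0$ with positive probability, and is then silent at time $1$ exactly when $|W_0|\le1/\sqrt3$. Translate this interval by some $c\in(0,1-1/\sqrt3\,]$. Its probability and the conditional variance of $W_0$ on it are unchanged, so the policy is still optimal. It is not symmetric, because $\E[S_1\mid H_1]=c$ on $A_{0,1}$.
\end{remark}

\section{Conclusion}

Symmetry of the disturbance alone does not make symmetric scheduling optimal in scalar LQR with a transmission budget. Symmetry and unimodality together do, and the proof needs only the scalar dynamic program that defines the thresholds. Its value function splits into pieces that can follow any biased estimator, and each piece has the smallest expectation when it is centered. The control inputs only move the centers, so the dual effect needs no separate treatment. We do not claim that unimodality is necessary, and we leave open which other disturbance laws make symmetric policies optimal.

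\appendix

\section{Proof of Theorem~\ref{thm:reduce}}\label{app:reduce}

We follow~\cite[Chapter~8]{Astrom}. The definitions of $R_k$ and $L_k$ give
\[
 qx^2+ru^2+R_{k+1}(ax+bu)^2=R_kx^2+(r+b^2R_{k+1})(u+L_kx)^2 .
\]
Substitute $(X_k,U_k)$, use $\E X_{k+1}^2=\E(aX_k+bU_k)^2+\sigma^2$, and sum over $k$. Then $N$ times the objective of $\Pone$ is the constant $R_0\E X_0^2+\sigma^2\sum_{k=1}^NR_k$ plus
\begin{equation}\label{eq:rho}
 \sum_{k=0}^{N-1}\rho_k\,\E(X_k-\tilde X_k)^2 ,
\end{equation}
where $\rho_k=L_k^2(r+b^2R_{k+1})$. These weights are positive because $ab\neq0$ and $R_{k+1}\ge q$. For $\Ptwo$, $N$ times the objective is~\eqref{eq:rho} with $\rho_k=1$.

For $k<\tau$, the quantities $U_k$ and $\tilde X_k$ are deterministic. Hence the variance of $X_k$ does not depend on the policies, and the $k$th term is smallest when $\tilde X_k=\E X_k=\hat X_k$.

For the remaining terms, \eqref{eq:plant} and \eqref{eq:eta} give
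\[
 X_{k+\tau}-\tilde X_{k+\tau}=a^\tau(X_k-\eta_k)+\sum_{l=0}^{\tau-1}a^{\tau-1-l}W_{k+l},\qquad 0\le k<n .
\]
The last sum has mean zero and a fixed variance, and it is independent of $\F_k$. Taking second moments gives~\eqref{eq:J} with $\lambda_k=a^{2\tau}\rho_{k+\tau}$. Conditioning on $H_k$ gives $\hat X_{k+\tau}-\tilde X_{k+\tau}=a^\tau(\E[X_k\mid H_k]-\eta_k)$, which is the last assertion. \qed

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:strict}

Take an optimal policy for $\Ptwo$. By Lemma~\ref{lem:main}, each $\Phi_k$ is integrable and
\[
 \Delta_k\triangleq\ell_k+\E[\Phi_{k+1}\mid\F_k]-\Phi_k\ \ge\ 0 .
\]
On $\{T=t\}$ with $t<n$, the replacement made in part (i) lowers the conditional cost by
\[
 \ell_t+\big(\E[\Phi_{t+1}\mid\F_t]-K_{t,Q_0}\big)+\sum_{k=t+1}^{n-1}\E[\Delta_k\mid\F_t].
\]
Each term is nonnegative, so by optimality each vanishes. Consequently, the following hold almost surely for $T\le k<n$.
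\begin{enumerate}
\item[(a)] If $D_k=1$, the first inequality in~\eqref{eq:send} is an equality. By the strict part of Lemma~\ref{lem:bowl}, $c^i_{k+1}=\bar X_{k+1}$ for every $i>k$ such that $v^i_{k+1,Q_{k+1}}$ is not constant.
\item[(b)] If $D_k=0$, then $k>T$ and \eqref{eq:silent} is an equality term by term. The term $i=k$ gives $|X_k-c^k_k|\le\theta_{k,Q_k}$. Now $X_k-c^k_k$ is $W_{k-1}$ plus an $\F_{k-1}$-measurable variable, and $W$ has a density. So $X_k\ne c^k_k$ almost surely, and $\theta_{k,Q_k}>0$.
\end{enumerate}

We claim that, for $T<k\le i<n$, we have $c^i_k=\bar X_k$ whenever $v^i_{k,Q_k}$ is not constant. Immediately after an update, this is (a). Suppose that the claim holds at time $k$, that $D_k=0$, and that $v^i_{k+1,Q_k}$ is not constant. Then $g^i_{k,Q_k}$ is strictly increasing on $[0,\infty)$ by Lemma~\ref{lem:bowl}, so $v^i_{k,Q_k}$ is not constant by (b). Hence $c^i_k=\bar X_k$, and \eqref{eq:centers} gives $c^i_{k+1}=a\bar X_k+bU_k=\bar X_{k+1}$. The claim follows by induction.

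On $A_{t,k}$ we have $k>T$ and $D_k=0$, so $v^k_{k,Q_k}$ is not constant by (b). Therefore
\[
 \E[X_k\mid H_k]=\eta_k=c^k_k=\bar X_k ,
\]
which says that $\E[S_k\mid H_k]=0$. \qed

\begin{thebibliography}{99}

\bibitem{survey} J.~P. Hespanha, P.~Naghshtabrizi, and Y.~Xu, ``A survey of recent results in networked control systems,'' \emph{Proc. IEEE}, vol.~95, no.~1, pp.~138--162, 2007.

\bibitem{dual} Y.~Bar-Shalom and E.~Tse, ``Dual effect, certainty equivalence, and separation in stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~5, pp.~494--500, 1974.

\bibitem{EKE} A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``Separation is optimal for LQR under intermittent feedback,'' arXiv:2603.27833, 2026.

\bibitem{HMY} B.~Hajek, K.~Mitzel, and S.~Yang, ``Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~2, pp.~608--622, 2008.

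\bibitem{LM} G.~M. Lipsa and N.~C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~9, pp.~2013--2025, 2011.

\bibitem{NBTV} A.~Nayyar, T.~Ba\c{s}ar, D.~Teneketzis, and V.~V. Veeravalli, ``Optimal strategies for communication and remote estimation with an energy harvesting sensor,'' arXiv:1205.6018, 2012.

\bibitem{CM} J.~Chakravorty and A.~Mahajan, ``Remote estimation over a packet-drop channel with Markovian state,'' arXiv:1807.09706, 2018.

\bibitem{MH13} A.~Molin and S.~Hirche, ``On the optimality of certainty equivalence for event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~2, pp.~470--474, 2013.

\bibitem{SBHJ} T.~Soleymani, J.~S. Baras, S.~Hirche, and K.~H. Johansson, ``Value of information in feedback control: Global optimality,'' arXiv:2103.14012, 2021.

\bibitem{MH12} A.~Molin and S.~Hirche, ``Event-triggered estimation of linear systems: An iterative algorithm and optimality properties,'' arXiv:1203.4980, 2012.

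\bibitem{Birnbaum} Z.~W. Birnbaum, ``On random variables with comparable peakedness,'' \emph{Ann. Math. Statist.}, vol.~19, no.~1, pp.~76--81, 1948.

\bibitem{Anderson} T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, no.~2, pp.~170--176, 1955.

\bibitem{GK} M.~Guignard and S.~Kim, ``Lagrangean decomposition: A model yielding stronger Lagrangean bounds,'' \emph{Math. Program.}, vol.~39, pp.~215--228, 1987.

\bibitem{Astrom} K.~J. \AA str\"om, \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.

\end{thebibliography}

\end{document}
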